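# Finite-Sample Analysis of Many-Player Coarse Correlated Equilibria with Random-Feature and General Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to learn an $\varepsilon$-coarse correlated equilibrium of a general-sum Markov game with $m$ players, $A$ actions each and horizon $H$. We assume function approximation one joint action at a time: for each fixed joint action, Bellman backups of bounded functions lie in a known class of functions of the state.

Suppose first that the backups are, up to additive constants, of norm at most $B\ge1$ for a kernel bounded by one. A policy that reads the state through $D$ one-bit random features can then be learned with equilibrium gap $2HB\sqrt{\log A/D}+\varepsilon$, without coverage or spectral assumptions. Hence $A^{O((HB/\varepsilon)^2)}\log(2m)$ episodes suffice. For small $\varepsilon$, high-dimensional Gaussian kernels and enough players, this exponent is optimal among policies that do not react to past actions.

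For an arbitrary convex class containing the constants, we introduce the *pooling number*. In one-step games with fixed $A$ and enough players, it equals the minimax sample complexity, up to a constant rescaling of $\varepsilon$ and a factor $\mathrm{poly}(1/\varepsilon)\log m$. For every horizon, it shows that $O(\log m)$ episodes suffice at each fixed accuracy if and only if the class is learnable.

## 1 INTRODUCTION

Multi-agent reinforcement learning has to cope with large state spaces and with a joint action space that is exponential in the number of players. Function approximation handles the first difficulty. In tabular games, decentralized no-regret learning handles the second, known as the curse of multiagency [Jin et al., 2021, Song et al., 2022].

The most direct model that has both difficulties gives each joint action its own function of the state. Chen et al. [2026] use this model for Nash Q-learning, with one random-feature weight vector per joint action. For two-player zero-sum games they state a regret bound with an effective dimension summed over joint actions and an approximation term of order $D^{-1/2}$. The bound is conditional on the features being accurate along the learner's own trajectory. They leave games beyond the two-player zero-sum case open.

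With many players, neither standard remedy applies. There are too many joint actions to fit separately. A player also cannot fit its marginal action values, because averaging over the opponents' state-dependent policies takes these values out of the function class.

Our approach is *pooling*. We group states so that, within a group, each player's intended action is almost uncorrelated with every function in the class. Each player then uses its average action on the group. This costs little even when payoffs vary widely within the group, and it makes marginal values learnable again. Lower bounds show that the cost of pooling cannot be avoided.

Our contributions concern coarse correlated equilibria (CCE) under closure of Bellman backups for each joint action:

- **A random-feature tradeoff without coverage.** For every kernel bounded by one and norm bound $B$, $D$ one-bit features give approximation error $2HB\sqrt{\log A/D}$. The number of episodes is proportional to $2^D\log m$, with a factor exponential in $H$ (Theorem 5.1).
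- **The optimal exponent.** For $B\ge1$ and small $\varepsilon$, the resulting bound $A^{O((HB/\varepsilon)^2)}\log(2m)$ has the right exponent in all of $A,H,B,\varepsilon$. The lower bound uses a high-dimensional Gaussian kernel and $O((HB/\varepsilon)^2)$ players, and covers policies that do not react to past actions (Theorem 5.2).
- **A characterization for general classes.** For convex classes containing the constants, the pooling number determines the many-player sample complexity of one-step games with fixed $A$ (Theorem 5.3). For longer horizons the two bounds are further apart, but they still show that exactly the learnable classes allow $O(\log m)$ episodes at every fixed accuracy (Corollary 5.1).

## 2 RELATED WORK

**Tabular and stateless games.** V-learning and its successors learn CCE from a number of episodes polynomial in the numbers of states and players [Jin et al., 2021, Song et al., 2022, Daskalakis et al., 2023]. Logarithmic dependence on $m$ is necessary even without states [Goldberg and Roth, 2016].

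**Joint function approximation.** Analyses based on features of the state and joint action [Xie et al., 2020, Cisneros-Velarde and Koyejo, 2023, Chen et al., 2026] pay for the dimension of those features. With action-indexed weights, that dimension is at least $A^m$. Foster et al. [2023] study general multi-agent model classes through a decision-estimation coefficient. Sessa et al. [2020] introduce contextual games, which correspond to our case $H=1$.

**Marginal function approximation.** Cui et al. [2023], Wang et al. [2023] and Dai et al. [2024] learn Markov CCE at polynomial rates, and Gai and Shi [2026] treat robust games in a similar model. These works assume that values remain linear *after* averaging over the opponents' policies. Wang et al. show that requiring this for all policies makes the game essentially tabular. We assume nothing about such averages, so our setting and theirs are incomparable.

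**Techniques.** The one-bit features are those of Charikar [2002] and Raginsky and Lazebnik [2009], the latter built on Rahimi and Recht [2007]. Lemma 5.1 adapts the pinning argument of Montanari [2008] and Raghavendra and Tan [2012]. Small covariance within cells is a form of multicalibration [Hébert-Johnson et al., 2018, Gopalan et al., 2022], and Proposition 5.1 uses the energy increment customary there. Our general estimator combines the enumeration of labelings of Hopkins et al. [2022] with minimum-distance selection [Yatracos, 1985].

**Positioning of this work.** The works above give no bound that avoids the joint action space under closure for each joint action alone. We give such bounds, together with lower bounds that identify their price.

## 3 PRELIMINARIES

**Notation and problem setting.** A game has $m$ players, a state space $\mathcal S$, a horizon $H$, and actions $[A]$ for each player, with $A\ge2$. The initial state has an unknown distribution. At step $h$, a joint action $\mathbf a$ in state $s$ gives player $i$ a random reward in $[0,1]$ with mean $r_{i,h}(s,\mathbf a)$. The next state has law $P_h(\cdot\mid s,\mathbf a)$.

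Logarithms are natural, $c$ and $C$ are absolute constants, and $qf=\mathbb E_{s\sim q}f(s)$. We take suprema and selections to be measurable, which is automatic for countable $\mathcal S$.

**Policies and equilibria.** A *policy* selects each joint action from the states seen so far and a random seed. It does not react to past actions. Markov policies and their mixtures are of this form.

A deviating player may use the current state and all past states and actions, but not the seed. We write $\mathrm{Gap}(\pi)$ for the largest expected gain available to any one deviating player. An $\varepsilon$-CCE is a policy with gap at most $\varepsilon$.

For a family of games, $n^\star(\varepsilon)$ is the least number of episodes with which some algorithm returns an $\varepsilon$-CCE with probability at least $2/3$ in every game of the family. The algorithm controls all players and sees all rewards. We do not restrict computation.

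**Action-indexed approximation.** Let $\mathcal F\subseteq[0,1]^{\mathcal S}$ be convex and contain the constants in $[0,1]$.

**Assumption 3.1 (Completeness for each joint action).** For all $i,h,\mathbf a$ and $V:\mathcal S\to[0,H-h]$, the backup
$$s\mapsto r_{i,h}(s,\mathbf a)+\mathbb E_{s'\sim P_h(\cdot\mid s,\mathbf a)}V(s'),$$
divided by $H$, belongs to $\mathcal F$.

No relation between different joint actions is assumed. A *kernel game* is the special case in which every backup is a constant plus a function of norm at most $B$ in the reproducing kernel Hilbert space of a kernel $K$ with $K(s,s)\le1$.

**One-bit random features.** A *one-bit feature* for $K$ is a random map $\chi:\mathcal S\to\{\pm1\}$ such that $2\mathbb E[\chi(s)\chi(s')]-K(s,s')$ is positive semidefinite. For a normalized shift-invariant kernel, one can take
$$\chi(s)=\mathrm{sign}\big(\cos(\omega^\top s+\vartheta)-u\big),$$
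with $\omega$ drawn from the spectral measure, $\vartheta$ uniform on $[0,2\pi]$, and $u$ uniform on $[-1,1]$. Every kernel bounded by one has a one-bit feature (Appendix B).

**Pooling number.** A *labeling* is a map $x:\mathcal S\to[-1,1]$. For a finitely supported distribution $q$ on $\mathcal S$, let
$$\mathrm{dep}(x,q)=\sup_{f\in\mathcal F}|\mathrm{Cov}_q(x,f)|.$$

**Definition 3.1.** Let $\alpha\in(0,1)$. A finite set $X\subseteq\mathcal S$ is *$\alpha$-unpoolable* if there is a finitely supported law $w$ on labelings such that
$$\mathbb E_{x\sim w}\,\mathrm{dep}(x,q)>\alpha\qquad\text{for every }q\in\Delta(X)\text{ with }\|q\|_2\le\alpha .$$
The *pooling number* $\mathrm{pool}(\alpha)$ is the supremum of $|X|$ over such sets.

Thus any larger set carries a well-spread distribution on which a typical labeling is almost uncorrelated with all of $\mathcal F$.

## 4 ALGORITHM

A *pooled rule* draws a cell $z\sim\psi(\cdot\mid s)$ and then lets the players act independently, with $a_i\sim y_i(\cdot\mid z)$. Fix
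$$\eta=\frac{\varepsilon}{6H^2},\qquad T=\Big\lceil\frac{2\log A}{\eta^2}\Big\rceil,\qquad \xi=\eta\Big(\frac\eta A\Big)^{H-1}.$$

The algorithm builds a rule for step $h$ at each node $\tau\in[T]^h$. Let $\nu^\tau$ be the law of $s_h$ when the rules at the proper prefixes of $\tau$ are used in the earlier steps. We call the following procedure on the empty sequence.

**Solve$(\tau)$.** If $|\tau|=H$, return $\widehat V_i^\tau=0$ for all $i$. Otherwise put $h=|\tau|+1$, and for $t=1,\dots,T$ do the following for all players.

1. *Update.* Set $x_i^{\tau t}(a\mid s)\propto\exp\big(\eta\sum_{t'<t}\widehat Q_i^{\tau t'}(s,a)\big)$.
2. *Pool.* From these policies and samples of $\nu^{\tau t}$, construct a rule $(\psi^{\tau t},y^{\tau t})$ with $y_i^{\tau t}(a\mid z)\ge\eta/A$.
3. *Recurse.* Call Solve$(\tau t)$ to obtain $\widehat V_i^{\tau t}$.
4. *Estimate.* From fresh episodes under this rule, estimate the marginal action values of the target $r_{i,h}/H+\widehat V_i^{\tau t}(s_{h+1})$. Clip the estimate $\widehat Q_i^{\tau t}$ to $[0,(H-h+1)/H]$.

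Return $\widehat V_i^\tau(s)=\max_a\frac1T\sum_t\widehat Q_i^{\tau t}(s,a)$.

At step $h$, the output policy draws $t_h$ uniformly from $[T]$ and uses the rule at $(t_1,\dots,t_h)$. It is a mixture of Markov policies.

For kernel games, the cells in step 2 are random binary codes and step 4 is least squares (Appendix D.1). For general classes, step 2 pools the current state with independently sampled states (Appendix E.1).

## 5 MAIN RESULTS

We first state the two lemmas behind the upper bounds, and then the results for kernels and for general classes. Complete proofs are in the appendix.

### 5.1 POOLING BY RANDOM FEATURES

**Lemma 5.1 (Random codes remove covariance).** Suppose each $f\in\mathcal F$ is a constant plus a function of kernel norm at most $b$. Fix a law $\nu$ on $\mathcal S$ and a map $x:\mathcal S\to\Delta([A])$. Draw $d$ uniformly from $\{0,\dots,D-1\}$, and draw independent one-bit features. Put
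$$z(s)=(\chi_1(s),\dots,\chi_d(s)),\qquad \bar x(\cdot\mid z)=\mathbb E_\nu[x(\cdot\mid s)\mid z(s)=z].$$
Then
$$\mathbb E\sup_{f_{z,a}\in\mathcal F}\ \mathbb E_{s\sim\nu}\sum_a\big(x(a\mid s)-\bar x(a\mid z(s))\big)f_{z(s),a}(s)\le2b\sqrt{\frac{\log A}{D}} .$$

If covariance remains within the cells, one more random bit reveals information about the action. The action contains at most $\log A$ nats, so this cannot happen often.

**Implication.** The supremum is inside the expectation. The bound therefore covers value functions that depend on the drawn features, which is why no pathwise approximation assumption is needed.

### 5.2 GAP DECOMPOSITION

Fix a node $\tau$ of length $h$. Let $f^\tau_{i,z,a}(s)$ be the mean of $r_{i,h}/H+\widehat V^\tau_i(s_{h+1})$ at state $s$, when player $i$ plays $a$ and the others draw from $y^\tau(\cdot\mid z)$. For fixed $z$, their law does not depend on $s$. Assumption 3.1 and convexity therefore give $f^\tau_{i,z,a}\in\mathcal F$. The marginal action value is
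$$Q_i^\tau(s,a)=\mathbb E_{z\sim\psi^\tau(\cdot\mid s)}f^\tau_{i,z,a}(s).$$

**Lemma 5.2 (Gap decomposition).** Suppose that for every node $\tau$ and player $i$, with $s\sim\nu^\tau$ and $z\sim\psi^\tau(\cdot\mid s)$,
$$\mathbb E\sum_a\big(x_i^\tau(a\mid s)-y_i^\tau(a\mid z)\big)f^\tau_{i,z,a}(s)\le\beta, \tag{P}$$
$$\mathbb E\max_a\big|\widehat Q_i^\tau(s,a)-Q_i^\tau(s,a)\big|\le\xi. \tag{E}$$
Then the output policy has gap at most $H^2(\beta+3\eta)$.

Only the estimation error has to be transferred to the states reached by a deviator. The pooling error is paid on the policy's own distribution.

### 5.3 KERNEL GAMES

**Theorem 5.1 (Approximation–estimation tradeoff).** Let $D\ge1$ be an integer and $\varepsilon,\delta\in(0,1)$. In every kernel game, the algorithm uses at most
$$2^D(1+B)^2\Big(\frac{2AH}{\varepsilon}\Big)^{CH}\log\frac{2m}\delta$$
episodes. With probability at least $1-\delta$, its output satisfies
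$$\mathrm{Gap}(\pi)\le2HB\sqrt{\frac{\log A}{D}}+\varepsilon .$$
At each step, $\pi$ reads at most $D$ one-bit features of the state. In particular, for $B\ge1$,
$$n^\star(\varepsilon)\le A^{C(HB/\varepsilon)^2}\log(2m).$$

This version of the algorithm is decentralized. Given shared randomness, each player needs only the states and its own actions and rewards.

**Theorem 5.2 (Matching lower bound).** Let $\varepsilon\le1/132$, and let $k$ be an integer with $1\le k\le(HB/(132\varepsilon))^2$. For kernel games with $m\ge k+1$ players and the Gaussian kernel of bandwidth $\sqrt k$ on $[0,1]^{kA}$,
$$n^\star(\varepsilon)\ge A^{k/6}/10 .$$
Moreover, in some of these games, every $\varepsilon$-CCE that reads the current state through $D$ bits has $2^D\ge0.9A^{k/6}$, whatever the encoding.

In the construction, $k$ players are paid small amounts to spell out the state. One further player has a payoff that is an unknown function of what they spell.

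**Implication.** For $B\ge1$ and small $\varepsilon$, the worst-case exponent is $\Theta((HB/\varepsilon)^2\log A)$. Learned binary features cannot improve the approximation rate $HB\sqrt{\log A/D}$ in the worst case. Directed exploration cannot improve the order of the exponent either, since the cost of undirected exploration in Theorem 5.1 is absorbed by it.

### 5.4 GENERAL FUNCTION CLASSES

**Theorem 5.3 (The pooling number governs the sample complexity).** Consider the games satisfying Assumption 3.1, and let $\varepsilon<1/400$.

(a) With $\alpha=\frac1{200}\big(\frac{\varepsilon}{6AH^2}\big)^H$,
$$n^\star(\varepsilon)\le\alpha^{-CH}\,\mathrm{pool}(\alpha)^H\log(2m).$$

(b) Let $X$ be $400\varepsilon$-unpoolable. Let $L\ge\varepsilon^{-2}$ be an integer such that $\mathcal F$ has Rademacher complexity at most $\varepsilon$ on every $L$-tuple from $X$; the value $\lceil|X|/\varepsilon^2\rceil$ always qualifies. If $m\ge C\varepsilon^{-4}L\log(2|X|)$, then
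$$n^\star(\varepsilon)\ge c\,\varepsilon^5|X|.$$

For $H=1$, and with as many players as (b) requires, this reads
$$c\,\varepsilon^5\,\mathrm{pool}(400\varepsilon)\ \le\ n^\star(\varepsilon)\ \le\ \Big(\frac A\varepsilon\Big)^{C}\mathrm{pool}\Big(\frac{\varepsilon}{1200A}\Big)\log(2m).$$
The pooling number appears to the first power on both sides, and no other complexity measure of $\mathcal F$ enters these two bounds.

For (a), the current state is pooled with fresh samples. The number of cells is then unbounded, but the marginal values are still learnable because each cell spreads its mass over many states. For (b), the minimax theorem turns an unpoolable set into a game. Any equilibrium of that game must predict hidden random strings attached to many states.

Call $\mathcal F$ *learnable* if its fat-shattering dimension is finite at every scale [Alon et al., 1997]. Let $Z(\gamma)$ be the supremum, over finitely supported laws $\mu$ on $\mathcal F$, of the $\gamma$-covering number of $\mathcal S$ in the pseudometric $\mathbb E_{f\sim\mu}|f(s)-f(s')|$.

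**Proposition 5.1.** For every $\alpha\in(0,1)$,
$$\mathrm{pool}(\alpha)\le2\alpha^{-2}Z(\alpha/4)^{2/\alpha^2}.$$

**Corollary 5.1.** Fix $A$ and $H$. Under Assumption 3.1, $n^\star(\varepsilon)=O(\log m)$ as $m\to\infty$ for every fixed $\varepsilon>0$ if and only if $\mathcal F$ is learnable.

## 6 EXAMPLES

The difficulty of regression does not predict the difficulty of equilibrium learning. Take $\mathcal S=[0,1]$, $H=1$ and $A=2$. Lipschitz regression and monotone regression have the same minimax rate, yet the corresponding games behave very differently.

**Proposition 6.1.** For 1-Lipschitz functions, $\mathrm{pool}(\alpha)\le2\alpha^{-3}$. For nondecreasing functions and small $\alpha$,
$$c\,\alpha^{-2}\le\log\mathrm{pool}(\alpha)\le C\alpha^{-2}\log(1/\alpha).$$

By Theorem 5.3, Lipschitz payoffs need $\mathrm{poly}(1/\varepsilon)\log(2m)$ episodes. For monotone payoffs one may take $L=O(\varepsilon^{-2})$, so $\exp(\Omega(\varepsilon^{-2}))$ episodes are needed with only $O(\varepsilon^{-8})$ players.

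The monotone class also shows that pooling is more general than aggregating similar states. Under the uniform law, every set of positive measure is split in half by a threshold. No finite partition therefore has cells on which all payoffs are nearly constant. Nevertheless $O(\log m)$ episodes suffice at each fixed accuracy.

## 7 CONCLUSION

With function approximation for each joint action, many players cost only a logarithmic factor at fixed accuracy, for every learnable class. The price lies in the dependence on accuracy. For kernel games we found its worst-case exponent, which one-bit random features attain. For one-step games with a fixed number of actions, the pooling number gives this price class by class.

Three limitations remain. For general classes and $H>1$, the bounds in Theorem 5.3 do not match. The algorithm for general classes is not computationally efficient. Finally, our policies are mixtures of Markov policies, and we do not know whether a single Markov policy can be learned at the same cost.

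# Supplementary Material

## A PRELIMINARIES

Throughout, $\sigma_j$ are independent uniform signs. The Rademacher complexity of $G\subseteq\mathbb R^n$ is $\mathbb E\sup_{g\in G}\frac1n\sum_j\sigma_jg_j$. We use symmetrization, contraction, the inequalities of Hoeffding and McDiarmid, and the following standard facts.

**(F1)** Exponential weights with rate $\eta$, on $A$ actions with gains in $[0,1]$, has average regret at most $\log A/(\eta T)+\eta/8$ [Cesa-Bianchi and Lugosi, 2006]. With our $T$, this is at most $\eta$.

**(F2)** Suppose a $[0,1]$-valued class contains the regression function, the targets lie in $[0,1]$, and the Rademacher complexity on any $n$ points is at most $\mathfrak R$. With probability $1-\delta$, least squares has mean squared error at most $C\big(\mathfrak R+\sqrt{\log(2/\delta)/n}\big)$ [Bartlett and Mendelson, 2002].

**(F3)** With probability $1-\delta$, the empirical law of $C(J+\log(2/\delta))/\eta^2$ samples on $J$ points is within $\eta$ of the true law in $\ell_1$.

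**(F4)** A U-statistic of order $r$ in $n$ i.i.d. variables, with kernel in $[0,1]$, has variance at most $r/n$ [Hoeffding, 1948].

**(F5)** $\|q\|_2/\sqrt3\le\mathbb E|\sum_jq_j\sigma_j|\le\|q\|_2$.

## B PROOF OF LEMMA 5.1

**Existence of one-bit features.** For the Fourier construction, $\mathbb E_u\chi(s)=\cos(\omega^\top s+\vartheta)$. Jensen's inequality gives
$$2\,\mathbb E\Big(\sum_jc_j\chi(s_j)\Big)^2\ge2\,\mathbb E\Big(\sum_jc_j\cos(\omega^\top s_j+\vartheta)\Big)^2=\sum_{j,l}c_jc_lK(s_j,s_l).$$

For a general kernel, let $\chi$ be the sign of a centered Gaussian process with covariance
$$K'(s,s')=K(s,s')+\sqrt{(1-K(s,s))(1-K(s',s'))}.$$
Then $\mathbb E[\chi(s)\chi(s')]=\frac2\pi\arcsin K'(s,s')$. The arcsine has nonnegative Taylor coefficients, so this kernel dominates $\frac2\pi K'$, and hence $K/2$, in the semidefinite order.

**The covariance bound.** Let $\phi$ be the feature map of $K$. Draw $s\sim\nu$ and $a\sim x(\cdot\mid s)$. Fix $d$, the first $d$ features and a cell $z$. Let $q$ be the law of $s$ in this cell, and let $q_a$ be that law conditioned also on $a$. The cell's conditional contribution is
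$$\sum_a\bar x(a\mid z)\,(q_a-q)f_{z,a}\le b\Big(\sum_a\bar x(a\mid z)\,\|(q_a-q)\phi\|^2\Big)^{1/2}.$$

By the definition of a one-bit feature,
$$\|(q_a-q)\phi\|^2\le2\,\mathbb E_{\chi_{d+1}}\big((q_a-q)\chi_{d+1}\big)^2.$$
For fixed $\chi_{d+1}$, Pinsker's inequality gives
$$\sum_a\bar x(a\mid z)\big((q_a-q)\chi_{d+1}\big)^2\le2I\big(a;\chi_{d+1}(s)\mid z(s)=z\big).$$

Average over the cells, the features and $d$, and apply Jensen's inequality. The left side of the lemma is at most
$$2b\Big(\frac1D\,\mathbb E\sum_{d=0}^{D-1}I\big(a;\chi_{d+1}(s)\mid\chi_1(s),\dots,\chi_d(s)\big)\Big)^{1/2}.$$
By the chain rule, the sum is at most $\log A$. ∎

## C PROOF OF LEMMA 5.2

Fix a player and drop its index. Write $\tau_h=(t_1,\dots,t_h)$. Whether or not the player deviates, its expected return divided by $H$ telescopes to
$$\mathbb E\,\widehat V^{\emptyset}(s_1)+\sum_{h=1}^H\mathbb E\big[f^{\tau_h}_{z_h,a_h}(s_h)-\widehat V^{\tau_{h-1}}(s_h)\big].$$

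Suppose the player deviates. Given the past and $s_h$, its action $a_h$ is independent of $(t_h,z_h)$. By the definition of $\widehat V$, the $h$-th summand is at most
$$\mathbb E\max_a\big|\widehat Q^{\tau_h}(s_h,a)-Q^{\tau_h}(s_h,a)\big|.$$
Under the output policy, each action has conditional probability at least $\eta/A$. The law of the trajectory up to $s_h$ therefore has density at most $(A/\eta)^{h-1}$ with respect to its law without deviation. Under the latter law, $s_h\sim\nu^{\tau_h}$ given $\tau_h$. By (E), the summand is at most $(A/\eta)^{h-1}\xi\le\eta$.

Suppose the player follows the policy. By (F1), at every state,
$$\widehat V^{\tau}(s)\le\frac1T\sum_t\sum_ax^{\tau t}(a\mid s)\,\widehat Q^{\tau t}(s,a)+\eta.$$
Applying (E) and then (P) shows that each summand is at least $-(\eta+\xi+\beta)$.

Subtract the two returns, use $\xi\le\eta$, and multiply by $H$. ∎

## D PROOFS FOR KERNEL GAMES

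### D.1 PROOF OF THEOREM 5.1

Let $b=B/H$. Let $\mathcal F$ consist of the $[0,1]$-valued functions $c+f$ with $\|f\|\le b$. There are at most $2T^H$ nodes. Put $\delta'=\delta/(6mT^H)$. Each of the three probabilistic statements below holds with probability $1-\delta'$ for a given node and player, conditionally on the past.

**Pooling.** Draw $R=\lceil\eta^{-2}\log(1/\delta')\rceil$ fresh codes as in Lemma 5.1. The rule picks one code uniformly. Its cell is the index of that code together with the code's value at $s$, so there are at most $R2^D$ cells.

For each code, the supremum in Lemma 5.1 lies in $[0,1]$. By Hoeffding's inequality, its average over the $R$ codes is at most $2b\sqrt{\log A/D}+\eta$.

Next, sample $s\sim\nu^\tau$, its cell $z$, and a simulated action $a\sim x_i^\tau(\cdot\mid s)$. Use (F3), with $J=R2^DA$, to estimate the law of $(z,a)$ within $\eta$. The estimated conditional law $\widehat x_i$ then satisfies
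$$\mathbb E_z\|\widehat x_i(\cdot\mid z)-\bar x_i(\cdot\mid z)\|_1\le2\eta.$$
Set $y_i=(1-\eta)\widehat x_i+\eta/A$. Replacing $\bar x_i$ by $\widehat x_i$ changes a $[0,1]$-valued payoff by at most $\eta$, and so does replacing $\widehat x_i$ by $y_i$. Hence (P) holds with
$$\beta=2b\sqrt{\log A/D}+3\eta,$$
whatever the later recursive call returns.

**Estimation.** Play $n$ episodes and fit the target by least squares over $\mathcal F$, separately for each pair $(z,a)$. Put $\widehat Q_i(s,a)=\mathbb E_{z\sim\psi(\cdot\mid s)}\widehat f_{i,z,a}(s)$, clipped.

Since $|c|\le1+b$, the class of these piecewise predictors has Rademacher complexity at most $(1+2b)\sqrt{J/n}$. By (F2), the mean squared error is at most $(\xi\eta/A)^2$ once
$$n\ge C(1+b)^2\big(J+\log(2/\delta')\big)\big(A/(\xi\eta)\big)^4.$$
Every action has probability at least $\eta/A$, so
$$\mathbb E\max_a|\widehat Q_i-Q_i|\le\sum_a\mathbb E_{s,z}\big|\widehat f_{i,z,a}(s)-f_{i,z,a}(s)\big|\le\xi.$$
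This is (E).

A union bound and Lemma 5.2 give gap at most $2HB\sqrt{\log A/D}+6H^2\eta$, as claimed. Summing the sample sizes over the nodes gives the episode count.

For the last assertion, use accuracy $\varepsilon/2$ and $D=\lceil16(HB/\varepsilon)^2\log A\rceil$. When $B\ge1$, both $H\log(4AH/\varepsilon)$ and $\log(1+B)$ are $O((HB/\varepsilon)^2\log A)$. ∎

### D.2 PROOF OF THEOREM 5.2

**The game.** A Hamming ball of radius $k/4$ in $[A]^k$ has at most $2^{0.812k}(A-1)^{k/4}\le A^{5k/6}$ points. A greedy choice therefore gives a code $X$ with distances above $k/4$ and $|X|\ge A^{k/6}$. Identify each codeword with its one-hot encoding in $[0,1]^{k\times A}$.

At every step, the state is uniform on $X$, independently of the past. Let $\Delta=80\varepsilon/H$. Player $j\le k$ receives
$$\Delta\,s_{j,a_j}\exp\Big(\frac12-\frac{\|s\|^2}{2k}\Big).$$
This lies in $[0,1]$ because $80\sqrt e<132$. At a codeword, it equals $\Delta$ if $a_j$ is the $j$-th symbol and $0$ otherwise.

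Expanding the exponential in
$$K(s,s')=e^{-\|s\|^2/2k}\,e^{-\|s'\|^2/2k}\,e^{\langle s,s'\rangle/k}$$
shows that $k^{-1/2}s_{j,a}e^{-\|s\|^2/2k}$ has norm at most one. The reward thus has norm at most $\Delta\sqrt{ek}\le B$.

Let $\widehat s$ be a codeword nearest to $(a_1,\dots,a_k)$. Identify each action of player $k+1$ with a sign $v$, both signs occurring. At step $h$, this player receives $(1+v\,\theta_h(\widehat s))/2$. The values of the maps $\theta_h:X\to\{\pm1\}$ are hidden, independent and uniform. Any further players receive zero.

For a fixed joint action, this last reward and the transitions do not depend on the state. So this is a kernel game.

**Equilibria reveal the state.** Let $h$ be uniform on $[H]$. In an $\varepsilon$-CCE, each player $j\le k$ errs with probability at most $\varepsilon/(H\Delta)=1/80$. Decoding fails only if at least $k/8$ players err. Markov's inequality gives
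$$p:=\mathbb P(\widehat s_h\ne s_h)\le1/10.$$
If the joint action depends on $s_h$ through $D$ bits, then $1-p\le2^D/|X|$. This proves the second assertion.

**The labels must be learned.** By playing $\theta_h(s_h)$, player $k+1$ gains
$$\frac H2\,\mathbb E\big[(\theta_h(s_h)-v_h)\,\theta_h(\widehat s_h)\big]\ge\frac H2\big(1-4p-\mathbb E[v_h\theta_h(s_h)]\big).$$

After $n\le|X|/10$ episodes, at most $n$ values of each $\theta_h$ have been revealed. Condition on the transcript and the output policy. Then $p$ is fixed, and $\mathbb E[v_h\theta_h(s_h)]$ is a linear form in the labels with coefficients of size at most $1/(H|X|)$.

The revealed labels contribute at most $1/10$. The contribution of the others is symmetric, so it is nonpositive with probability at least $1/2$. In that event, either $p>1/10$ or the gain is at least $H/4>\varepsilon$. The algorithm therefore fails with probability at least $1/2$ for some choice of labels. ∎

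## E PROOF OF THEOREM 5.3

### E.1 THE UPPER BOUND

Assume $\mathrm{pool}(\alpha)<\infty$ and put $M=\lceil\mathrm{pool}(\alpha)/\alpha^3\rceil$. Note that $\xi=200A\alpha$. Let $\delta'=1/(30mAT^H)$.

Fix a node, and write $\nu=\nu^\tau$ and $x_{i,a}=x_i^\tau(a\mid\cdot)$. For a tuple $u\in\mathcal S^M$ and $q\in\Delta([M])$, define $\mathrm{dep}$ through the induced law on states, and let
$$\mathrm{rad}(q)=\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_jq_j\sigma_jf(u_j)\ge0 .$$

**Lemma E.1.** For every $u\in\mathcal S^M$ there is a finitely supported law $\Lambda_u$ on $\Delta([M])$ whose mean is the uniform vector and which satisfies
$$\mathbb E_{q\sim\Lambda_u}\big[\mathrm{dep}(x_{i,a},q)+\mathrm{rad}(q)\big]\le5\alpha\qquad\text{for all }i,a.$$
The map $u\mapsto\Lambda_u$ can be chosen to commute with permutations of $[M]$.

*Proof.* Fix a law $w$ on the pairs $(i,a)$. Call $\mathbb E_w\mathrm{dep}(x_{i,a},q)+\mathrm{rad}(q)$ the cost of $q$. We claim that every set of at least $\mathrm{pool}(\alpha)/\alpha^2$ indices supports a $q$ of cost at most $3\alpha$.

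If one state occurs at least $\alpha^{-2}$ times in the set, take $q$ uniform on its occurrences. Then $\mathrm{dep}=0$, and $\mathrm{rad}(q)\le\alpha$ by (F5).

Otherwise the set contains more than $\mathrm{pool}(\alpha)$ distinct states. Keep one index for each. Apply Definition 3.1 to the equal mixture of $w$ and uniformly random sign labelings. This yields $q$ with
$$\|q\|_2\le\alpha,\qquad \mathbb E_w\mathrm{dep}(x_{i,a},q)+\mathbb E_\sigma\mathrm{dep}(\sigma,q)\le2\alpha.$$
Since $q(\sigma f)=\mathrm{Cov}_q(\sigma,f)+(q\sigma)(qf)$, we have
$$\mathrm{rad}(q)\le\mathbb E_\sigma\mathrm{dep}(\sigma,q)+\|q\|_2. \tag{1}$$
The claim follows.

Start from the uniform vector. Repeatedly choose such a $q$ on the current support, and subtract the largest multiple of it that keeps the vector nonnegative. Each subtraction removes an index from the support. When the process stops, the remaining mass is at most $\alpha$. Write it as a combination of point masses, each of cost at most one. The resulting law has mean cost at most $4\alpha$.

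The laws with uniform mean form a convex set. The minimax theorem over $w$ therefore gives one law with cost at most $5\alpha$ for every $(i,a)$. Averaging over permutations gives the last assertion. ∎

**Pooling.** During training we use the following rule. At state $s$, set $u_1=s$ and draw *companions* $u_2,\dots,u_M$ independently from $\nu$. Select $q$ with probability $Mq_1\Lambda_u(q)$. The cell is $z=(u,q)$, and
$$y_i(a\mid z)=(1-\eta)\sum_jq_j\,x_{i,a}(u_j)+\eta/A .$$

The profile $y$ is unchanged when $u$ and $q$ are permuted together. By exchangeability, for $s\sim\nu$ and every bounded $F$,
$$\mathbb E\,F(y,s)=\mathbb E_{u\sim\nu^M}\,\mathbb E_{q\sim\Lambda_u}\sum_jq_j\,F\big(y(u,q),u_j\big).$$
The function $f_{i,z,a}$ depends on $z$ only through $y$. Lemma E.1 thus bounds the left side of (P) by $5A\alpha+\eta$.

**A finite family of candidates.** Condition on the result of the recursive call. Fix $(i,a)$ and write $Q=Q_i(\cdot,a)$. Let $n=\lceil M/\alpha^2\rceil$ and draw $U=(u_1,\dots,u_{2n})\sim\nu^{2n}$.

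Let $I$ be a uniform $M$-subset of $[2n]$. Let $q\sim\Lambda_{U_I}$, extended by zero outside $I$. Define $G_U\subseteq[0,1]^{2n}$ as the closure of the set of vectors
$$g_j=2n\,\mathbb E_{I,q}\big[q_j\,f_{I,q}(u_j)\big],$$
where the functions $f_{I,q}\in\mathcal F$ are arbitrary. The learner knows $G_U$. Moving the supremum inside the average gives
$$\mathbb E_\sigma\sup_{g\in G_U}\frac1{2n}\sum_{j\le2n}\sigma_jg_j\le\mathbb E_{I,q}\,\mathrm{rad}(q)\le5\alpha. \tag{2}$$

Let $g^\star\in G_U$ be the vector obtained from the true functions $f_{i,z,a}$. Given $u_j$, the entry $g^\star_j$ is a U-statistic of order $M-1$ in the other states, with mean $Q(u_j)$. By (F4),
$$\mathbb E|g_j^\star-Q(u_j)|\le\alpha.$$

For $v\in(\alpha\mathbb Z\cap[0,1])^n$, let $g^{U,v}$ minimize $\sum_{j\le n}|g_j-v_j|$ over $G_U$. Let $v^\star$ be $(Q(u_j))_{j\le n}$ rounded down to this grid. The triangle inequality gives
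$$\mathbb E\,\frac1n\sum_{j\le n}\big|g^{U,v^\star}_j-g_j^\star\big|\le4\alpha.$$

Both $G_U$ and $g^\star$ commute with permutations of $U$. We may therefore symmetrize by swapping $u_j$ and $u_{n+j}$ at random. Contraction and (2), applied to each half, give
$$\mathbb E\sup_{g\in G_U}\frac1n\sum_{j\le n}\big(|g_{n+j}-g^\star_{n+j}|-|g_j-g_j^\star|\big)\le20\alpha .$$
Combining the last three displays,
$$\mathbb E\,\frac1n\sum_{j>n}\big|g^{U,v^\star}_j-Q(u_j)\big|\le25\alpha.$$

Let $U[j\leftarrow s]$ be $U$ with $u_j$ replaced by $s$, and define
$$F_v(s)=\frac1n\sum_{j>n}g_j^{U[j\leftarrow s],\,v}.$$
The vector $v^\star$ depends only on the first half of $U$. Hence $\mathbb E\|F_{v^\star}-Q\|_{L^1(\nu)}\le25\alpha$.

Let $\mathcal C$ collect all the functions $F_v$ from $\lceil\log_2(1/\delta')\rceil$ independent copies of $U$. By Markov's inequality, with probability $1-\delta'$, some $F^\star\in\mathcal C$ has $\|F^\star-Q\|_1\le50\alpha$.

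**Estimation.** Draw a list of $J=\lceil2H\alpha^{-2}\log(1/\delta')\rceil$ fresh companion tuples. Let $\widetilde Q$ be the marginal value when the companions are chosen uniformly from this list. Then $\mathbb E\|\widetilde Q-Q\|_1\le J^{-1/2}\le\alpha$. By McDiarmid's inequality, $\|\widetilde Q-Q\|_1\le2\alpha$ with probability $1-\delta'$.

Play the list-based rule at states drawn from $\nu$, and record
$$Y=\frac{\mathbf 1\{a_i=a\}}{y_i(a\mid z)}\Big(\frac{r_{i,h}}H+\widehat V_i^\tau(s_{h+1})\Big)\in[0,1/\alpha],$$
using the observed reward. Its conditional mean is $\widetilde Q(s)$. Choose $\widehat Q\in\mathcal C$ to minimize
$$\max_\varphi\big|\widehat{\mathbb E}\,[(\widehat Q(s)-Y)\varphi(s)]\big|,$$
where $\varphi$ ranges over the signs of differences of two members of $\mathcal C$.

With $C\alpha^{-4}\log(|\mathcal C|/\delta')$ samples, all these empirical means are accurate to $\alpha$ with probability $1-\delta'$. The criterion is then at most $53\alpha$ at $F^\star$, and hence at $\widehat Q$. Testing with $\varphi=\mathrm{sign}(\widehat Q-F^\star)$ gives $\|\widehat Q-F^\star\|_1\le106\alpha$.

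Thus $\|\widehat Q-Q\|_1\le156\alpha$, and clipping does not increase this error. The left side of (E) is at most $156A\alpha$.

**The output policy.** The final policy cannot draw fresh companions. After training, we store a new list of $J$ tuples at every node and use the list-based rules. The functions $x$, $\widehat Q$ and $\widehat V$ are unchanged.

For this policy, the left sides of (P) and (E) at a node depend on at most $HJ$ independent tuples. Changing one tuple changes either side by at most $2/J$. The expectation of the first equals its training value. The expectation of the second exceeds its training value by at most $A/\sqrt J\le A\alpha$.

By McDiarmid's inequality, each exceeds its expectation by at most $\alpha$ with probability $1-\delta'$. A union bound shows that, with probability at least $2/3$, (E) holds at every node and (P) holds with $\beta=3\eta$. Lemma 5.2 gives gap at most $\varepsilon$.

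**Episode count.** Companions are collected beforehand in separate episodes. By induction, one draw from $\nu^\tau$ at step $h$ costs $M^{h-1}$ episodes. Each node uses $M\alpha^{-O(1)}\log(2m)$ draws, and there are at most $2T^H\le2\alpha^{-2}$ nodes. Since $M\le2\,\mathrm{pool}(\alpha)/\alpha^3$, part (a) follows. ∎

### E.2 THE LOWER BOUND

Put $\alpha=400\varepsilon$ and $N=|X|$. Let $w$ witness that $X$ is $\alpha$-unpoolable. Let $d=\lceil C_0\varepsilon^{-2}L\log(2N)\rceil$, for a large absolute constant $C_0$.

**Step 1: A short list of labelings.** Let $\widehat q$ be the empirical law of $L$ draws from $q\in\Delta(X)$. For every labeling $x$, symmetrization and contraction give
$$\mathbb E\big|\mathrm{dep}(x,\widehat q)-\mathrm{dep}(x,q)\big|\le\mathbb E\sup_f|(\widehat q-q)(xf)|+\mathbb E\sup_f|(\widehat q-q)f|+\mathbb E|(\widehat q-q)x|\le9\varepsilon.$$

There are at most $N^L$ empirical laws. By Hoeffding's inequality, there are labelings $x_1,\dots,x_d$ whose average $\mathrm{dep}$ is within $\varepsilon$ of the $w$-average on all of these laws. Consequently,
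$$\frac1d\sum_{l\le d}\mathrm{dep}(x_l,q)\ge\alpha-19\varepsilon\ge\frac\alpha2\qquad\text{whenever }\|q\|_2\le\alpha. \tag{3}$$

**Step 2: Hidden labelings.** Draw $x_{d+1},\dots,x_{2d}:X\to\{\pm1\}$ uniformly at random, and write $\theta(s)=(x_{d+l}(s))_{l\le d}$. On $\mathbb R^d$, normalize the $\ell_1$ norm and the inner product by $1/d$.

By (F5), $\mathbb E\|q\theta\|_1\ge\|q\|_2/\sqrt3$. Symmetrization and contraction give
$$\mathbb E\sup_q\big(\mathbb E\|q\theta\|_1-\|q\theta\|_1\big)\le2\sqrt{2\log N/d}.$$
By McDiarmid's inequality, with probability at least $0.9$,
$$\|q\theta\|_1\ge\alpha/2\qquad\text{whenever }\|q\|_2>\alpha. \tag{4}$$
We construct a game for each $\theta$ that satisfies (4).

**Step 3: Payoffs from the minimax theorem.** For $u\in[-1,1]^{2d}$, let $b$ be its last $d$ coordinates. With $\mathrm{sign}\,0=1$, define
$$W(u)=\{s\in X:\langle\theta(s),\mathrm{sign}\,b\rangle>\alpha/4\}.$$
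We claim that there are functions $g_l^u\in\mathcal F-\mathcal F$ with
$$\frac1{2d}\sum_{l\le2d}\big(x_l(s)-u_l\big)\,g_l^u(s)\ge\frac\alpha{20}\qquad\text{for all }s\in X\setminus W(u). \tag{5}$$

By the minimax theorem, it suffices to achieve mean value at least $\alpha/16$ against each $q\in\Delta(X\setminus W(u))$.

If $\|q\|_2\le\alpha$, use $g_l=\pm(f_l-qf_l)$ for $l\le d$, and zero for $l>d$. The terms containing $u_l$ vanish. By (3), the supremum of the mean value is at least $\alpha/4$.

If $\|q\|_2>\alpha$, then the definition of $W(u)$ and (4) give, respectively,
$$\|q\theta-b\|_1\ge\langle b-q\theta,\mathrm{sign}\,b\rangle\ge\|b\|_1-\alpha/4,\qquad\|q\theta-b\|_1\ge\alpha/2-\|b\|_1 .$$
Adding them gives $\|q\theta-b\|_1\ge\alpha/8$. Use the constants $g_l=\mathrm{sign}(qx_l-u_l)$ for $l>d$, and zero for $l\le d$. The mean value is at least $\alpha/16$, which proves (5).

Write $g_l^u=f_l^{u,+}-f_l^{u,-}$ with $f_l^{u,\pm}\in\mathcal F$.

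**Step 4: The game.** States are uniform on $X$, independently of the past. For each $l\le2d$, there are $k=\lceil(200/\alpha)^2\rceil$ pairs of players of type $l$. Each action is identified with a sign, both signs occurring. This uses $4kd$ players, which the hypothesis on $m$ allows. Any others receive zero.

To define the rewards, toss a fair coin for each pair and put one of its two members on a committee. Let $u_l$ be the mean action of the committee members of type $l$. A committee member scores zero. Any other player of type $l$ who plays $a$ scores $f_l^{u,a}(s)$.

At step one, each reward is Bernoulli, with mean equal to the player's score averaged over the coins. All later rewards are zero. Assumption 3.1 holds because $\mathcal F$ is convex and contains the constants.

Let a player of type $l$ deviate to a random sign with mean $x_l(s)$. When the player is off the committee, its action does not affect $u$. The gain, averaged over all $4kd$ players, is therefore
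$$\frac14\,\mathbb E\,\frac1{2d}\sum_l\big(x_l(s)-u'_l\big)\,g_l^u(s),$$
where $u'_l$ is the mean action of the nonmembers of type $l$.

The coins give $\mathbb E|u_l-u'_l|\le2/\sqrt k\le\alpha/100$. The left side of (5) is always at least $-2$. Hence an $\varepsilon$-CCE satisfies
$$\frac{\alpha}{100}=4\varepsilon\ge\frac\alpha{20}-3\,\mathbb P(s\in W(u))-\frac\alpha{100},$$
that is,
$$\mathbb P(s\in W(u))\ge\alpha/100. \tag{6}$$

**Step 5: Counting.** Fix a policy, and let $\theta$ be uniformly random. Let $p_s$ be the probability that $s\in W(u)$ when the state is $s$. It depends on $\theta$ only through $\theta(s)$, so the variables $p_s$ are independent. Hoeffding's inequality gives $\mathbb Ep_s\le e^{-d\alpha^2/32}$.

Inequality (6) requires $p_s\ge\alpha/200$ for at least $\alpha N/200$ states. Since $d\ge C_0\varepsilon^{-4}$, this has probability at most
$$2^N\big(200\alpha^{-1}e^{-d\alpha^2/32}\big)^{\alpha N/200}\le e^{-c\alpha^3dN}.$$

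Now take an algorithm that uses $n$ episodes. Condition on its random seed and on all the states, which are independent of $\theta$. Its output is determined by $4kdn$ reward bits, so it has at most $2^{4kdn}$ possible outputs. If it succeeds with probability $2/3$ whenever (4) holds, then
$$0.6\le2^{4kdn}\,e^{-c\alpha^3dN}.$$
This gives $n\ge c'\alpha^3N/k\ge c''\varepsilon^5N$. ∎

## F BOUNDS ON THE POOLING NUMBER

### F.1 PROOF OF PROPOSITION 5.1

Let $X$ be $\alpha$-unpoolable with witness $w$, and give $X$ the uniform law. We refine partitions of $X$, starting from the trivial one. The energy of a partition is
$$\mathbb E_{x\sim w}\,\mathbb E\big[\mathbb E[x\mid\text{cell}]^2\big]\in[0,1].$$
Call a cell *large* if it has at least $\alpha^{-2}$ points.

The uniform law $q$ on a large cell has $\|q\|_2\le\alpha$. So there are functions $f_x\in\mathcal F$ with $\mathbb E_w|\mathrm{Cov}_q(x,f_x)|>\alpha$. Choose a map $\kappa:\mathcal S\to\mathcal S$ that takes at most $Z(\alpha/4)$ values and satisfies
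$$\mathbb E_w|f_x(s)-f_x(\kappa(s))|\le\alpha/4\qquad\text{for all }s.$$
Since $|x-qx|\le2$, we get $\mathbb E_w|\mathrm{Cov}_q(x,f_x\circ\kappa)|>\alpha/2$. The Cauchy–Schwarz inequality then gives
$$\mathbb E_w\mathrm{Var}_q\big(\mathbb E_q[x\mid\kappa]\big)>\alpha^2.$$

As long as the large cells contain at least half of $X$, splitting each of them by its map $\kappa$ raises the energy by more than $\alpha^2/2$. This can happen fewer than $2/\alpha^2$ times. Afterwards, the small cells contain more than half of $X$, so $|X|/2\le\alpha^{-2}Z(\alpha/4)^{2/\alpha^2}$. ∎

### F.2 PROOF OF COROLLARY 5.1

Suppose $\mathcal F$ is learnable. Let $v^\ast(\gamma)$ be the fat-shattering dimension of the dual class $\{f\mapsto f(s):s\in\mathcal S\}$. We show that it is finite by the argument of Assouad [1983].

If $k$ functions are $\gamma$-shattered by states, then at least $\gamma k/2$ of them have their thresholds in one interval of length $\gamma$. Suppose $2^r\le\gamma k/2$, and index $2^r$ of these functions by the subsets of $[r]$. For each $j\le r$, pick a state at which exactly the functions whose subset contains $j$ are high. These $r$ states are $\gamma/2$-shattered by $\mathcal F$. Hence $k$ is bounded.

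Mendelson and Vershynin [2003, Theorem 1] show that a class bounded by one, with fat-shattering function $v$, has $L^2$ covering number at most $(2/\gamma)^{Cv(c\gamma)}$ at scale $\gamma\in(0,1)$, under every probability measure. Applied to the dual class, this makes $Z(\gamma)$ finite. Proposition 5.1 and Theorem 5.3(a) give $n^\star(\varepsilon)=O(\log m)$.

Conversely, suppose $\mathcal F$ $\gamma$-shatters arbitrarily large sets $X$. Every $q\in\Delta(X)$ has $\mathrm{rad}(q)\ge\gamma$. By (1), random sign labelings witness that $X$ is $\gamma/3$-unpoolable. At $\varepsilon=\gamma/1200$, Theorem 5.3(b) requires $\Omega(|X|)$ episodes with $m=O(|X|\log|X|)$ players. This rules out $O(\log m)$. ∎

### F.3 PROOF OF PROPOSITION 6.1

**Lipschitz functions.** A set of more than $2\alpha^{-3}$ points has at least $\alpha^{-2}$ points in some interval of length $\alpha$. The uniform law $q$ on these points has $\|q\|_2\le\alpha$ and $\mathrm{dep}(x,q)\le\alpha$ for every labeling $x$. So the set is not unpoolable.

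**Nondecreasing functions.** Here $\mathbb E_\mu|f(s)-f(s')|=|\bar f(s)-\bar f(s')|$, where $\bar f=\mathbb E_\mu f$. Hence $Z(\gamma)\le\lceil1/\gamma\rceil$, and Proposition 5.1 gives the upper bound.

For the lower bound, let $k<1/(243\alpha^2)$ be odd. Arrange $2^k$ points, in increasing order, as the leaves of a complete binary tree. Give each nonroot node $v$ an independent sign $\sigma_v$. Let $x(s)$ be the majority of the $k$ signs on the path to $s$. This is the bundling operation of hyperdimensional computing [Kanerva, 2009].

Let $\mathbf 1_v$ indicate the leaves below $v$. By symmetry and (F5),
$$\mathbb E[\sigma_vx(s)]=\lambda\,\mathbf 1_v(s)\qquad\text{with }\lambda\ge1/\sqrt{3k}.$$

Let $\|q\|_2\le\alpha\le1/3$. Descending from the root to the heavier child reaches a node $v$ of mass in $[1/3,2/3]$. The function $\mathbf 1_v$ is a difference of two thresholds. Therefore
$$\mathbb E\,\mathrm{dep}(x,q)\ge\tfrac12\,\mathbb E\big[\sigma_v\mathrm{Cov}_q(x,\mathbf 1_v)\big]=\tfrac\lambda2\mathrm{Var}_q(\mathbf 1_v)\ge\tfrac\lambda9>\alpha.$$
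Thus $\mathrm{pool}(\alpha)\ge2^k$. Taking the largest admissible $k$ completes the proof. ∎
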